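# Kernel Interpolation with Digit Grids: The Optimal Trade-off Between Size and Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured kernel interpolation (SKI) has two costs that grow with the dimension $d$: the number $m$ of inducing points, and the number $s$ of nonzero interpolation weights per data point. Sparse grids lower the first and raise the second. We determine how the two trade off, over all inducing sets and all weights. For analytic stationary kernels such as the Gaussian, we give a rule with error $\epsilon$ and $m=O(\epsilon^{-dH_s/s})$, where $H_s$ is the harmonic number. Its grid kernel matrix admits multiplication in near-linear time. We then prove that this exponent is optimal up to an absolute constant for $s\le 4^d$, and up to a factor $1+o(1)$ when $s\to\infty$ and $\log s=o(d)$. Thus $(1+o(1))\,d\ln d$ weights per point are necessary and sufficient for $m=O(1/\epsilon)$, where earlier rules use exponentially many. For product Matérn kernels we show that exponentially many are required, and that the density of the sparse grid combination technique has optimal order.

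## 1 Introduction

Inference in a Gaussian process (GP) model with $n$ observations requires linear solves with an $n\times n$ kernel matrix $K_X$ [15]. Iterative solvers reduce this task to matrix-vector multiplications (MVMs), but each MVM still costs $\Theta(n^2)$ operations.

**Kernel Interpolation.** SKI [20] replaces $K_X$ by $WK_UW^T$. Here $K_U$ is the kernel matrix of a grid of $m$ inducing points, and each row of $W$ interpolates one data point from at most $s$ of them. When $K_U$ is multi-level Toeplitz, an MVM costs $O(ns+m\log m)$. Following Yadav, Sheldon and Musco [21], we call $s$ the *density*.

**Two Curses of Dimensionality.** Yadav et al. point out that $m$ and $s$ each suffer from a curse of dimensionality. They use sparse grids against the first and simplicial interpolation against the second. The two remedies conflict, because a sparse grid of resolution $\ell$ multiplies the density by about $\binom{\ell+d-1}{d-1}$. They leave open whether this cost can be reduced and how far the approach can scale. Behind this is a more basic question: can *any* choice of inducing points and weights avoid both curses?

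**The Optimal Trade-off.** For analytic kernels the answer is yes. We pass a polynomial curve through each data point, using its digits as the coefficients, and interpolate along that curve. Every such curve meets a small structured set, which we call a *digit grid*, in $s$ points. This gives error $\epsilon$ with
$$m=O\big(\epsilon^{-dH_s/s}\big),\qquad H_s=1+\tfrac12+\dots+\tfrac1s .$$
At the density $d+1$ of simplicial interpolation, the exponent falls from $d/2$ to about $\ln d$.

The factor $H_s\approx\ln s$ is unavoidable. We prove a matching lower bound that assumes nothing about the positions of the inducing points, the choice of points for each input, or the size of the weights.

For product Matérn kernels the answer is no. The best exponent is $\Theta(1+d/\log s)$, so it stays bounded only if $s$ is exponential in $d$. On a sparse grid, the factor $\ell^{d-1}$ in the density cannot be removed without losing accuracy.

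In summary, a grid of size $\epsilon^{-O(1)}$, with an exponent independent of $d$, costs density $\Theta(d\log d)$ for analytic kernels and $2^{\Theta(d)}$ for product Matérn kernels. As in the classical analysis of sparse grids, these statements concern $\epsilon\to0$ in each dimension.

## 2 Background

**Notation.** We write $[s]=\{1,\dots,s\}$, and $\mathrm{mvm}(M)$ for the cost of multiplying a vector by $M$. Inputs lie in $[0,1]^d$. The GP $f$ is centered and has kernel
$$k(\mathbf x,\mathbf y)=\int e^{\mathrm i\omega^T(\mathbf x-\mathbf y)}\mu(\omega)\,d\omega,$$
where $\mu$ is a symmetric probability density. For $g(\mathbf x)=\int e^{\mathrm i\omega^T\mathbf x}\hat g(\omega)\,d\omega$, put $\|g\|_k^2=\int|\hat g|^2/\mu$.

We call $k$ *analytic* if $\mu$ is bounded below by a positive constant near the origin and has a finite exponential moment. We then fix $\rho\in(0,1]$ such that
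$$\int e^{2\rho\|\omega\|_1}\mu(\omega)\,d\omega\le4. \tag{1}$$
Gaussian and rational quadratic kernels with any length-scales are analytic. For the Gaussian with unit length-scale one may take $\rho=1/(2d)$.

A *product Matérn* kernel of smoothness $\nu>0$ has $\mu(\omega)=\prod_j\mu_1(\omega_j)$, where $\mu_1(t)$ is within constant factors of $(1+|t|)^{-2\nu-1}$.

### 2.1 Interpolation Rules

A *rule* is a finite set $U\subset\mathbb R^d$ together with a map $\mathbf x\mapsto\mathbf w_{\mathbf x}\in\mathbb R^{U}$. The support of $\mathbf w_{\mathbf x}$ is the *stencil* of $\mathbf x$. The *size* of the rule is $m=|U|$, and its *density* is the largest size of a stencil. SKI replaces $f(\mathbf x)$ by $\mathbf w_{\mathbf x}^T\mathbf f_U$, whose covariance is $\tilde k(\mathbf x,\mathbf y)=\mathbf w_{\mathbf x}^TK_U\mathbf w_{\mathbf y}$. The *error* $\mathcal E$ of the rule is defined by
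$$\mathcal E^2=\sup_{\mathbf x\in[0,1]^d}\mathbb E\big(f(\mathbf x)-\mathbf w_{\mathbf x}^T\mathbf f_U\big)^2=\sup_{\mathbf x\in[0,1]^d}\int\Big|e^{\mathrm i\omega^T\mathbf x}-\sum_{\mathbf u\in U}\mathbf w_{\mathbf x}(\mathbf u)e^{\mathrm i\omega^T\mathbf u}\Big|^2\mu(\omega)\,d\omega. \tag{2}$$

The next proposition relates $\mathcal E$ to other measures of accuracy. It is proved in Appendix A.

> **Proposition 1 (Properties of the error).** For every rule and all $\mathbf x,\mathbf y\in[0,1]^d$:
>
> (P1) $|g(\mathbf x)-\mathbf w_{\mathbf x}^T\mathbf g_U|\le\mathcal E\|g\|_k$.
>
> (P2) $|k(\mathbf x,\mathbf y)-\tilde k(\mathbf x,\mathbf y)|\le2\mathcal E+\mathcal E^2$.
>
> (P3) Suppose that $\mathbf w_{\mathbf u}$ is the indicator of $\mathbf u$ for each $\mathbf u\in U$, that $\|\mathbf w_{\mathbf x}\|_1\le\Lambda$ for all $\mathbf x$, and that $|k-\tilde k|\le\delta$ on $[0,1]^d\cup U$. Then $\mathcal E^2\le(1+2\Lambda)\delta$.

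By P2, our upper bounds also hold for the entrywise error of the kernel matrix. By P3, so do our lower bounds for stable interpolating rules, with the exponent halved.

Let $m(\epsilon,s)$ be the least size of a rule with error at most $\epsilon$ and density at most $s$. We study the exponent
$$\alpha(s)=\limsup_{\epsilon\to0}\frac{\log m(\epsilon,s)}{\log(1/\epsilon)} .$$
Unless stated otherwise, constants in bounds on size, error and running time may depend on $k$, $d$ and a fixed $s$, while constants in bounds on $\alpha$ are absolute.

### 2.2 Sparse Grids

As in [21], let $\Omega_l$ be the set of odd multiples of $2^{-l-1}$ in $(0,1)$. The sparse grid $\mathcal G_{\ell,d}$ is the union of the products $\Omega_{l_1}\times\dots\times\Omega_{l_d}$ over $\mathbf l\in\mathbb N_0^d$ with $\|\mathbf l\|_1\le\ell$. It has $O(2^\ell\ell^{d-1})$ points. The combination technique interpolates on $\Theta(\ell^{d-1})$ rectilinear subgrids and takes a signed sum of the results.

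## 3 Kernel Interpolation with Optimal Density

Section 3.1 gives the new rule, and Section 3.2 shows that it is optimal. Section 3.3 treats product Matérn kernels.

### 3.1 Interpolation on Digit Grids

Choose an integer base $B\ge2$ and integer cut points $0=p_0<p_1<\dots<p_Q$. These split the first $p_Q$ digits of an input into $Q$ blocks. Block $j$ has *degree* $e_j=p_{j+1}-p_j-1$. The *digit grid* is
$$U=\Big\{\sum_{j=0}^{Q-1}B^{-p_j-1}\mathbf z_j:\ \mathbf z_j\in\{0,1,\dots,Bs^{e_j}-1\}^d\Big\}.$$
We index it by the tuples $(\mathbf z_j)$, allowing repeated points, so that $m=(B^Qs^{\,p_Q-Q})^d$.

> **Algorithm 1: Digit Grid Interpolation**
>
> **Input:** $\mathbf x\in[0,1]^d$. **Output:** $s$ grid points and their weights.
>
> 1. Expand $\mathbf x=\sum_{p\ge1}\mathbf a_pB^{-p}$ with digits $\mathbf a_p\in\{0,\dots,B-1\}^d$.
> 2. For each block $j$, form $\mathbf z_j(t)=\sum_{i=0}^{e_j}\mathbf a_{p_j+1+i}\,t^i$.
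> 3. Let $\gamma(t)=\sum_jB^{-p_j-1}\mathbf z_j(t)$.
> 4. For $t=0,\dots,s-1$, return the point $\gamma(t)$ with weight
> $$w_t=\prod_{0\le t'<s,\ t'\ne t}\frac{1/B-t'}{t-t'}.$$

> **Theorem 1.** Let $k$ be analytic and $s,d\ge1$. For every $\epsilon\in(0,1)$, Algorithm 1 with suitable parameters has density at most $s$, error at most $\epsilon$, and size $m=O(\epsilon^{-dH_s/s})$. Moreover $\|\mathbf w_{\mathbf x}\|_1\le2$ and $\mathrm{mvm}(K_U)=O(m\log m)$.

The proof is in Appendix B. It rests on two observations.

First, $\gamma(1/B)$ agrees with $\mathbf x$ to $p_Q$ digits. At a small integer $t$, however, all the digits of a block collapse to a single number of size $O(B)$. The grid therefore pays for each block as if it were one digit.

Second, a curve of high degree is hard to interpolate along only if its high-order coefficients are large. Later digits have small coefficients, so they can be put in longer blocks. If the digits are divided into $s$ equal layers, layer $r$ tolerates blocks of length $r$. Summing $1/r$ over the layers gives $H_s$.

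The weights are the same for every $\mathbf x$, and the kernel need not have product structure. Two simpler choices of cut points are also useful.

> **Proposition 2.** Let $k$ be analytic.
>
> (a) Let $s=2^Q-1$ and $p_j=2^j-1$. Algorithm 1 reaches any error $\epsilon\in(0,1)$ with
> $$m\le\big(s^s(8Q/\rho)^Q\big)^d\,(4/\epsilon)^{Qd/s}.$$
>
> (b) For every integer $r\ge2$, the dense grid of spacing $h=B^{-2}$ carries a rule of size $O(h^{-d})$, error $O(h^r)$ and density at most $4r(r-1)$, in every dimension.

By part (a), seven points give exponent $3d/7$, which already improves on simplicial interpolation. By part (b), the density needed for a given order on an ordinary grid is bounded independently of $d$. Table 1 compares these rules with earlier ones.

**Table 1:** Density and size needed for error $\epsilon$ with an analytic kernel. Starred rules are new. Logarithmic factors in the sparse grid size are omitted.

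| Grid | Rule | Density | Size |
|---|---|---|---|
| Dense | Cubic [12, 20] | $4^d$ | $\epsilon^{-d/3}$ |
| Dense | Simplicial [21] | $d+1$ | $\epsilon^{-d/2}$ |
| Dense | Total degree below $r$ [13] | $\binom{d+r-1}{d}$ | $\epsilon^{-d/r}$ |
| Sparse | Multilinear [16, 21] | $\Theta(\log^{d-1}(1/\epsilon))$ | $\epsilon^{-1/2}$ |
| Dense | Algorithm 1$^\star$ | $4r(r-1)$ | $\epsilon^{-d/r}$ |
| Digit | Algorithm 1$^\star$ | $s$ | $\epsilon^{-dH_s/s}$ |

### 3.2 A Lower Bound for All Interpolation Rules

> **Theorem 2.** Let $k$ be analytic. Then $\alpha(s)\ge d/s$ for all $s\ge1$. For $s\ge2$ and every $\delta\in(0,1/10]$,
> $$\alpha(s)\ \ge\ \frac ds\,\min\Big\{\delta^4d,\ (1-7\delta)\ln\frac{\delta^8s}{\ln^2s}\Big\}.$$

The proof, in Appendix C, treats the stencil of a random input as a code for that input. Its main step shows that accuracy forces redundancy: a random fraction $q$ of the stencil reveals almost all of the first $q\log_2(1/\epsilon)$ bits of the coordinates. The bits at that depth must then be stored about $1/q$ times over. Integrating $dq/q$ from about $1/s$ to $1$ gives the factor $\ln s$.

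> **Corollary 1.** Let $k$ be analytic.
>
> (a) For $2\le s\le4^d$, we have $\alpha(s)=\Theta(d\log s/s)$.
>
> (b) If $s\to\infty$ and $\log s=o(d)$, then $\alpha(s)=(1+o(1))\,d\ln s/s$.
>
> (c) Fix $c>0$. The least density for which error $n^{-c}$ is attainable with $O(n)$ inducing points is $(1+o(1))\,c\,d\ln d$ as $d\to\infty$. At a density $s$ of this form, SKI on a digit grid approximates every entry of $K_X$ within $3n^{-c}$, and $\mathrm{mvm}(WK_UW^T)\le 4ns+o(n)$ as $n\to\infty$.

For fixed $c>1$, the spectral error in part (c) tends to zero. For large $n$, an MVM then costs $O(nd\log d)$ operations, with a constant depending only on $c$. This is within a factor $O(\log d)$ of the size of the data.

### 3.3 Product Matérn Kernels

> **Theorem 3.** Let $k$ be a product Matérn kernel of smoothness $\nu$. Let $d\ge2$ and $r=\lfloor\nu\rfloor+1$.
>
> (a) For all $s\ge2$, we have $\alpha(s)=\Theta(1+d/\log s)$, with constants depending only on $\nu$.
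>
> (b) For $s\ge(11r^2)^{d-1}$,
> $$1+s^{-1/(d-1)}\ \le\ \nu\,\alpha(s)\ \le\ 1+22r^2s^{-1/(d-1)}.$$
>
> (c) Fix $d$ and let $\ell\to\infty$. The density needed on $\mathcal G_{\ell,d}$ for error $O(2^{-\nu\ell}\ell^{(d-1)/2})$ is $\Theta(\ell^{d-1})$. Over all inducing sets of size at most $2^\ell\ell^{O(1)}$, the density needed for error $2^{-\nu\ell}\ell^{O(1)}$ is $\Theta((\ell/\log\ell)^{d-1})$.

The proof is in Appendix D. Part (c) settles the question in [21] about the factor $\binom{\ell+d-1}{d-1}$ for these kernels. No other weights on the sparse grid reduce its order at the same accuracy. Other inducing sets of comparable size save only a power of $\log\ell$.

## 4 Related Works

Besides [21], product structure [7] and the permutohedral lattice [11] have been used to extend SKI to higher dimensions. Moreno et al. [12] analyze cubic SKI and obtain linear time at fixed spectral error for $d\le3$. Recent work treats the convergence of sparse grid kernel interpolation [1] and fast algebra on sparse or incomplete grids [9, 10]. Turner et al. [18] use total-degree interpolation [13] to store density estimators and query them quickly. We know of no earlier rule that combines a bounded exponent with density subexponential in $d$, and of no earlier matching lower bound.

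Evaluating a function along a curve through tabulated points is an idea from algebraic algorithms, related to the local decoding of Reed–Muller codes. The closest precedent for Algorithm 1 is the work of Bhargava, Ghosh, Kumar and Mohapatra [3]; see also [4]. They expand a point of a finite field over a subfield and use the coefficients to define a curve through many subfield points. The passage to real interpolation with error control, the blocks of growing length, and the digit grid are our additions. Ghosh et al. [8] evaluate real polynomials at many points quickly by reduction to finite fields, which does not yield a sparse linear rule.

The last step in the proof of Theorem 2 adapts the entropy argument for priority encoding transmission [2] and multilevel diversity coding [22]. There, recovery from subsets is a design requirement. Here it must be deduced from accuracy, and for this we use a polynomial version of the matrix products of Potapov [14]. The box counting for Theorem 3 follows the pattern of Chazelle's lower bound for range searching [6]. The upper bounds in that theorem use Smolyak's construction [16] with a variable base. The error rate in part (c) is classical [17].

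## 5 Discussion

Whether SKI can avoid both curses depends on the kernel. For analytic kernels, about $d\ln d$ weights per point suffice and are needed. For product Matérn kernels, sparse grid constructions already give essentially the best trade-off.

**Limitations and future work.** Our results determine exponents. The prefactor in Proposition 2(a) is about $s^{sd}$, and the one in Theorem 1 is larger. We report no experiments and claim no speedup at ordinary precision. When $s$ is superexponential in $d$, our bounds for analytic kernels differ by a factor of up to $H_s$. The lower bounds concern inducing *points*, and we do not know whether the factor $\ln s$ persists for general linear inducing variables.

# Supplementary Appendices

## A Background – Omitted details

*Proof of Proposition 1.* P1 follows from (2) and the Cauchy–Schwarz inequality.

For P2, write $\mathbf w_{\mathbf x}^T\mathbf f_U=f(\mathbf x)-\zeta(\mathbf x)$. The variable $f(\mathbf x)$ has variance one, and $\zeta(\mathbf x)$ has variance at most $\mathcal E^2$. Expand the covariance and apply Cauchy–Schwarz to the three terms that contain $\zeta$.

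For P3, the first hypothesis gives $\tilde k(\mathbf x,\mathbf x)=\sum_{\mathbf u}\mathbf w_{\mathbf x}(\mathbf u)\tilde k(\mathbf x,\mathbf u)$. Hence
$$\mathbb E\,\zeta(\mathbf x)^2=(k-\tilde k)(\mathbf x,\mathbf x)-2\sum_{\mathbf u}\mathbf w_{\mathbf x}(\mathbf u)\,(k-\tilde k)(\mathbf x,\mathbf u)\le(1+2\Lambda)\delta.\qquad\square$$

## B Interpolation on Digit Grids – Omitted details

> **Claim 1.** The points returned by Algorithm 1 lie in $U$, and $\sum_t|w_t|\le1+2^s/B$. Also $\mathrm{mvm}(K_U)=O(2^{Qd}m\log m)$, with an absolute constant.

*Proof.* For integer $t\in[0,s-1]$, the coordinates of $\mathbf z_j(t)$ are nonnegative integers. They are at most $(B-1)\sum_{i\le e_j}(s-1)^i\le(B-1)s^{e_j}$, so $\gamma(t)\in U$.

We have $0<w_0\le1$. For $t\ge1$, the numerator of $w_t$ has absolute value at most $(s-1)!/B$, and the denominator has absolute value $t!\,(s-1-t)!$. Thus $|w_t|\le\binom{s-1}{t}/B$.

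By stationarity, an entry of $K_U$ depends only on the difference of its two index tuples. So $K_U$ is Toeplitz with $Qd$ levels. It embeds in a multi-level circulant matrix of order $2^{Qd}m\le m^2$, which the FFT diagonalizes. $\square$

> **Claim 2.** Suppose that $\kappa>0$ satisfies $\kappa e_j\le p_j$ for all $j$, and that $B^\kappa\ge4Qs/\rho$. Then Algorithm 1 has error
> $$\mathcal E\le2\Big(\frac{4Qs}{\rho B^\kappa}\Big)^s+\frac2\rho B^{-p_Q}.$$

*Proof.* Let $R=\rho B^\kappa/(2Q)$, so that $2s\le R\le B^\kappa$. Take a complex $z$ with $|z|\le R$. A block of degree zero contributes a real constant to $\gamma(z)$. For any other block,
$$\|B^{-p_j-1}\mathbf z_j(z)\|_\infty\le2B^{-p_j}R^{e_j}\le2(R/B^\kappa)^{e_j}\le\rho/Q .$$
Therefore $\|\operatorname{Im}\gamma(z)\|_\infty\le\rho$. The entire function $g(z)=e^{\mathrm i\omega^T\gamma(z)}$ is then bounded by $e^{\rho\|\omega\|_1}$ on this disc.

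Put $\theta=1/B$. The $w_t$ are the Lagrange weights at $\theta$, so Hermite's remainder formula gives
$$g(\theta)-\sum_tw_tg(t)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{g(z)}{z-\theta}\prod_{t=0}^{s-1}\frac{\theta-t}{z-t}\,dz .$$
On the contour, $|z-\theta|$ and every $|z-t|$ are at least $R/2$. Also $\prod_t|\theta-t|\le s^s/2$. The remainder is therefore at most $(2s/R)^se^{\rho\|\omega\|_1}$ in absolute value.

Finally, $\gamma(\theta)=\sum_{p\le p_Q}\mathbf a_pB^{-p}$, so
$$|e^{\mathrm i\omega^T\mathbf x}-g(\theta)|\le\|\omega\|_1B^{-p_Q}\le\rho^{-1}B^{-p_Q}e^{\rho\|\omega\|_1}.$$
Add the two bounds and apply (1) and (2). $\square$

*Proof of Theorem 1.* Let $N=s!$. For each $r\in[s]$, cut the digit positions $(r-1)N+1,\dots,rN$ into $N/r$ blocks of length $r$. Then $Q=NH_s$ and $p_Q=Ns$. A block in layer $r$ has $e_j=r-1$ and $p_j\ge(r-1)N$, so Claim 2 applies with $\kappa=N$.

For large $B$, the error is $O(B^{-Ns})$ and the size is $O(B^{NH_sd})$. Choose $B=\Theta(\epsilon^{-1/(Ns)})$ large enough that Claim 2 gives error at most $\epsilon$ and that $B\ge2^s$. Then $m=O(\epsilon^{-dH_s/s})$, and Claim 1 gives the remaining assertions. $\square$

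*Proof of Proposition 2.* (a) Here $e_j=p_j$ and $p_Q=s$. With $\kappa=1$, Claim 2 gives $\mathcal E\le4(4Qs/(\rho B))^s$. Take $B=\lceil(4Qs/\rho)(4/\epsilon)^{1/s}\rceil$ and substitute into $m=(B^Qs^{s-Q})^d$.

(b) Take cut points $0,1,2r$, with $\kappa=1/(2r-2)$ and $s=4r(r-1)$. Then $U\subset B^{-2}\mathbb Z^d$ and $m=O(B^{2d})$. Since $\kappa s=p_Q=2r$, the error is $O(B^{-2r})$. $\square$

## C A Lower Bound for All Interpolation Rules – Omitted details

Fix $k$, $d$ and $s$, and suppose that $\alpha(s)<Ad/s$ for some $A\in(0,s)$. For every large multiple $L$ of $s!$, there is then a rule of density at most $s$ with
$$\mathcal E\le2^{-L},\qquad m\le2^{AdL/s}. \tag{3}$$
We derive lower bounds on $A$ by letting $L\to\infty$. In this appendix, the constants $c$, $C$ and $O(\cdot)$ may depend on all fixed parameters, but not on $L$ or on the rule.

List the stencil of $\mathbf x$ as $\mathbf u_1(\mathbf x),\dots,\mathbf u_s(\mathbf x)$, padding with points of $U$ if necessary. For a real polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

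### C.1 Polynomial tests and typical inputs

> **Claim 3.** If $P$ has degree at most $2s$ and vanishes on the stencil of $\mathbf x$, then $|P(\mathbf x)|\le C2^{-L}\|P\|$.

*Proof.* Let $\hat g$ be a smooth, even probability density. Take its support inside $\{\|\omega\|_1\le1\}$ and inside a neighborhood where $\mu$ is bounded below. Then $g\ge\cos1$ on $[0,1]^d$. The Fourier transform of $Pg$ is a linear combination of derivatives of $\hat g$, so $\|Pg\|_k\le C\|P\|$. Apply P1 to $Pg$. $\square$

For a vector $\mathbf v$ with $\|\mathbf v\|_1=1$, define
$$b_{\mathbf u}(t)=\frac{t-\mathbf v^T\mathbf u}{1+|\mathbf v^T\mathbf u|}.$$
The polynomial $\mathbf y\mapsto b_{\mathbf u}(\mathbf v^T\mathbf y)$ has norm one and vanishes at $\mathbf u$. Also $|b_{\mathbf u}|\le1$ on $[-1,1]$. Let $\mathcal X=(2^{-L}\mathbb Z\cap[0,1))^d$.

> **Claim 4.** There are a vector $\mathbf v$ and a set $E\subseteq\mathcal X$ with $|E|\ge|\mathcal X|/(2sd)$ such that, for all $\mathbf x\in E$ and $i\in[s]$,
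> $$|b_{\mathbf u_i(\mathbf x)}(\mathbf v^T\mathbf x)|\ge c\,2^{-AL/s}.$$

*Proof.* Let $\sigma=2^{-AL/s}/8$. Since $A<s$, we have $\sigma\ge2^{-L}$ for large $L$. The fraction of $\mathcal X$ within $\ell_\infty$ distance $\sigma$ of $U$ is then at most $m(4\sigma)^d\le1/2$. Discard these inputs.

Fix $sd$ vectors of unit $\ell_1$ norm, any $d$ of which are linearly independent. There is a constant $c_0>0$ such that, for each $\mathbf z$, at most $d-1$ of them satisfy $|\mathbf v^T\mathbf z|<c_0\|\mathbf z\|_\infty$. So for each remaining $\mathbf x$, one of the vectors satisfies
$$D_i:=|\mathbf v^T(\mathbf x-\mathbf u_i(\mathbf x))|\ge c_0\sigma\quad\text{for all }i\in[s].$$
Choose the vector that works most often, and let $E$ be the set of inputs for which it works. The claim follows from $|b_{\mathbf u_i(\mathbf x)}(\mathbf v^T\mathbf x)|\ge D_i/(2+D_i)$. $\square$

Apply Claim 3 to $\prod_ib_{\mathbf u_i(\mathbf x)}(\mathbf v^T\mathbf y)$ for some $\mathbf x\in E$. This gives $c^s2^{-AL}\le C2^{-L}$, so $A\ge1$. We have proved that $\alpha(s)\ge d/s$.

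For the rest of the proof, fix $\delta\in(0,1/10]$, put $\eta=\delta^2$, and assume that
$$1\le A\le\eta^2d. \tag{4}$$
Put $\beta=2AL/s$. For large $L$, the lower bound in Claim 4 is at least $2^{-\beta}$.

Call $q$ *admissible* if $q=1/J$ for a positive integer $J\le J_{\max}:=\eta^3s/(4A^2)$. For such $q$, the number $\tau=qL$ is an integer. Let $S\subseteq[s]$ contain each index independently with probability $q$.

### C.2 A random part of the stencil locates the input

Say that a list $\mathbf u_1,\dots,\mathbf u_a\in\mathbb R^d$ *pins* $\mathbf x\in[0,1]^d$ if the following hold:

1. $a\le2qs$, and $|b_{\mathbf u_i}(\mathbf v^T\mathbf x)|\ge2^{-\beta}$ for all $i$.
2. Every polynomial $P$ of degree at most $a+1$ that vanishes on the list satisfies $|P(\mathbf x)|\le2^{-(1-2\eta)\tau}\|P\|$.

> **Claim 5.** Let $q$ be admissible and $\mathbf x\in E$. With probability at least $1-2\eta$, there is a subset $T\subseteq S$ such that $(\mathbf u_i(\mathbf x))_{i\in T}$ pins $\mathbf x$.

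*Proof.* For $T\subseteq[s]$, consider the polynomials of degree at most $|T|+1$ and norm at most one that vanish at $\mathbf u_i(\mathbf x)$ for all $i\in T$. Let $\lambda(T)$ be the minimum of $\log_2(1/|P(\mathbf x)|)$ over them. Then $\lambda(\emptyset)=0$. Multiplying by $b_{\mathbf u_i(\mathbf x)}(\mathbf v^T\mathbf y)$ shows that $\lambda(T\cup\{i\})\le\lambda(T)+\beta$. Hence $\lambda^*(S)=\max_{T\subseteq S}\lambda(T)$ satisfies
$$0\le\lambda^*(S\cup\{i\})-\lambda^*(S)\le\beta. \tag{5}$$

Color the elements of $[s]$ independently and uniformly with $J=1/q$ colors. Each color class is distributed as $S$. The product of the minimizing polynomials of the classes vanishes on the whole stencil. It has norm at most one and degree at most $s+J\le2s$. By Claim 3, the values of $\lambda$ on the classes sum to at least $L-O(1)$. Thus, for large $L$,
$$\mathbb E\,\lambda^*(S)\ge\tau-O(1)\ge(1-\eta)\tau .$$

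The Efron–Stein inequality [5, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. With (5), it gives $\operatorname{Var}\lambda^*(S)\le sq\beta^2$. By Chebyshev's inequality and admissibility,
$$\Pr\big[\lambda^*(S)<(1-2\eta)\tau\big]\le\frac{sq\beta^2}{\eta^2\tau^2}=\frac{4A^2}{\eta^2qs}\le\eta .$$
Similarly, $\Pr[|S|>2qs]\le1/(qs)\le\eta$. Outside these two events, a maximizing $T$ satisfies both conditions. $\square$

> **Claim 6.** The inputs pinned by any one list meet at most $C2^{8\eta d\tau}$ dyadic cubes of side $2^{-\tau}$.

*Proof.* Write $\bar{\mathbf y}=(1,\mathbf y)\in\mathbb R^{d+1}$. Define matrix polynomials of order $d+1$ by $M_0=I$ and
$$M_i(t)=\big(I-\Pi_i+b_{\mathbf u_i}(t)\,\Pi_i\big)M_{i-1}(t).$$
Here $\Pi_i$ is a rank-one orthogonal projection whose range contains $M_{i-1}(\mathbf v^T\mathbf u_i)\bar{\mathbf u}_i$. Let $M=M_a$, which depends only on the list and on $\mathbf v$.

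By construction $M_i(\mathbf v^T\mathbf u_i)\bar{\mathbf u}_i=0$, and multiplication by later factors preserves this. Both coefficients of each factor have operator norm at most one. So $M$ is $C$-Lipschitz on $[-1,1]$. Moreover, each coordinate of $M(\mathbf v^T\mathbf y)\bar{\mathbf y}$ is a polynomial of degree at most $a+1$ and norm at most $C$ that vanishes on the list.

For $|t|\le1$, the $i$th factor is a contraction with determinant $b_{\mathbf u_i}(t)$. Every pinned $\mathbf x$ therefore satisfies
$$\|M(\mathbf v^T\mathbf x)\bar{\mathbf x}\|_2\le C2^{-(1-2\eta)\tau},\qquad\|M(\mathbf v^T\mathbf x)\|_2\le1,\qquad|\det M(\mathbf v^T\mathbf x)|\ge2^{-2qs\beta}=2^{-4A\tau}. \tag{6}$$

Divide $[-1,1]$ into $2^{\tau+1}$ intervals of length $2^{-\tau}$. Group the pinned inputs by the interval that contains $\mathbf v^T\mathbf x$. In a nonempty group, fix one input $\mathbf x_0$ and put $M_*=M(\mathbf v^T\mathbf x_0)$. By (6), at most $4A/\eta$ singular values of $M_*$ are below $2^{-\eta\tau}$. By (6) and the Lipschitz bound, $\|M_*\bar{\mathbf x}\|_2\le C2^{-(1-2\eta)\tau}$ throughout the group.

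Express $\bar{\mathbf x}$ in the basis of right singular vectors of $M_*$. The coordinates that belong to the small singular values are $O(1)$. All the others are $O(2^{-(1-3\eta)\tau})$. The group can thus be covered by $C2^{(4A/\eta+3\eta(d+1))\tau}$ balls of radius $2^{-\tau}$, each of which meets $O(1)$ dyadic cubes.

Now sum over the groups. By (4), we have $4A/\eta\le4\eta d$ and $1+3\eta\le\eta d$. So the total exponent satisfies $1+4A/\eta+3\eta(d+1)\le8\eta d$. $\square$

### C.3 Summing the information over scales

Let $\xi$ be uniform on $E$ and independent of $S$. Let $\xi_j$ be the dyadic cube of side $2^{-j}$ that contains $\xi$. Write $Y_i=\mathbf u_i(\xi)$ and $Y_S=(Y_i)_{i\in S}$, and let $\mathsf H$ denote entropy in bits.

For $j\le L$, each value of $\xi_j$ has probability at most $2sd\cdot2^{-dj}$. Hence
$$dj-O(1)\le\mathsf H(\xi_j)\le dj. \tag{7}$$

For admissible $q$, we claim that
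$$\mathsf H(\xi_{qL}\mid S,Y_S)\le10\eta\,dqL+O(1). \tag{8}$$
To see this, reveal the first subset $T$ given by Claim 5, or the fact that none exists. This costs at most $s+1$ bits. If $T$ exists, then $Y_T$ is known, and Claim 6 leaves at most $8\eta dqL+O(1)$ bits of entropy. The other case has probability at most $2\eta$ and leaves at most $dqL$ bits. This proves (8).

For any $q\in(0,1]$, define $\Phi(q,j)=q^{-1}\mathsf H(Y_S\mid S,\xi_j)$. The event $i\in S$ is independent of $S\cap[i-1]$, so the chain rule gives
$$\Phi(q,j)=\sum_{i=1}^s\mathbb E_S\,\mathsf H\big(Y_i\mid Y_{S\cap[i-1]},\xi_j\big),$$
where each inner entropy is taken with $S$ fixed. This formula has two consequences. First, $0\le\Phi\le s\log_2m\le AdL$ by (3). Second, $\Phi$ is nonincreasing in $q$. Indeed, the random sets can be coupled to grow with $q$, and conditioning does not increase entropy.

Let $q$ be admissible, and let $0<q'<q$ with $q'L$ an integer. Below, $S$ has rate $q$. Since $\xi_{qL}$ determines $\xi_{q'L}$, the symmetry of mutual information gives
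$$\begin{aligned}\Phi(q',q'L)-\Phi(q,qL)&\ge\Phi(q,q'L)-\Phi(q,qL)\\&=q^{-1}\big[\mathsf H(\xi_{qL}\mid\xi_{q'L})-\mathsf H(\xi_{qL}\mid S,Y_S,\xi_{q'L})\big]\\&\ge dL\,(1-q'/q-10\eta)-O(1).\end{aligned} \tag{9}$$
The last step uses (7) and (8).

*Proof of Theorem 2.* The first assertion was proved in Appendix C.1. For the second, set $J_0=1$ and $J_{t+1}=\lceil(1+3\delta)J_t\rceil$. By induction,
$$J_t+\tfrac1{3\delta}\le(1+3\delta)^t\big(1+\tfrac1{3\delta}\big),\qquad\text{so}\qquad J_t\le e^{3\delta t}/\delta .$$
Hence at least $\ln(\delta J_{\max})/(3\delta)$ initial values of $t$ satisfy $J_t\le J_{\max}$.

For each such $t$, we have $J_{t+1}\le2J_t\le s$. So (9) applies with $q=1/J_t$ and $q'=1/J_{t+1}$, and
$$1-q'/q-10\eta\ge3\delta-19\delta^2\ge3\delta(1-7\delta).$$
The left sides of (9) telescope to at most $AdL$. Divide by $dL$ and let $L\to\infty$. Under assumption (4), this gives
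$$A\ge(1-7\delta)\ln(\delta J_{\max})\ge(1-7\delta)\ln(\delta^8s/A^2). \tag{10}$$

If the theorem were false, we could choose $A$ strictly between $s\alpha(s)/d$ and the minimum in its statement. This $A$ satisfies (4), and also $A\le\ln s<s$. Then (10) gives $A\ge(1-7\delta)\ln(\delta^8s/\ln^2s)$, a contradiction. $\square$

*Proof of Corollary 1.* The upper bounds follow from Theorem 1.

For (a), use $\alpha(s)\ge d/s$ when $s$ is below an absolute constant. Otherwise take $\delta=1/10$ and use $d\ge\log_4s$. For (b), the second term of the minimum is eventually the smaller one for each fixed $\delta$. Now let $\delta\to0$.

For (c), let $s$ be the least integer with $cdH_s/s<1$. Then $s=(1+o(1))\,cd\ln d$. With $\epsilon=n^{-c}$, Theorem 1 gives $m\log m=o(n)$, and P2 gives the entrywise bound. Multiplication by $W$ or by $W^T$ takes at most $2ns$ arithmetic operations. Conversely, fix $\delta\in(0,1)$. For large $d$, part (b) gives $\alpha(\lfloor(1-\delta)cd\ln d\rfloor)>1/c$. So $m(n^{-c},s)$ is not $O(n)$ at this density or at any smaller one. $\square$

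## D Product Matérn Kernels – Omitted details

This appendix proves Theorem 3. The constants $c$ and $C$ depend only on $k$ and $d$.

### D.1 Lower bounds

For $\mathbf l\in\mathbb N_0^d$, the *box* of shape $\mathbf l$ around $\mathbf x$ is $\{\mathbf y:|y_j-x_j|<2^{-l_j}\text{ for all }j\}$. Its *level* is $\|\mathbf l\|_1$. There are $\binom{p+d-1}{d-1}$ boxes of level $p$.

> **Claim 7.** If $N$ boxes of level $p$ around $\mathbf x$ miss the stencil of $\mathbf x$, then $\mathcal E\ge c\sqrt N\,2^{-\nu p}$.

*Proof.* Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. Put $\varphi_l(t)=\varphi(2^lt)$. For $l\le l'$, the bound $|\hat\varphi_{l'}|\le C2^{-l'}$ and a change of variables give
$$\int|\hat\varphi_l\hat\varphi_{l'}|/\mu_1\le C2^{(2\nu+1)l-l'}\le C2^{\nu(l+l')-|l-l'|}.$$
Let $g(\mathbf y)=\sum_{\mathbf l}\prod_j\varphi_{l_j}(y_j-x_j)$, summed over the $N$ shapes. Then $g$ vanishes on the stencil and $g(\mathbf x)=N$. Also
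$$\|g\|_k^2\le C2^{2\nu p}\sum_{\mathbf l,\mathbf l'}2^{-\|\mathbf l-\mathbf l'\|_1}\le CN2^{2\nu p}.$$
Now apply P1. $\square$

Let the *depth* $D$ of $\mathbf x$ be the supremum of the levels of the boxes around $\mathbf x$ that meet $U$, and suppose that it is finite. The boxes that contain a given $\mathbf u\in U$, if there are any, are those with $\mathbf l\le\mathbf l^*$ for some $\mathbf l^*$ with $\|\mathbf l^*\|_1\le D$. By counting the possible differences $\mathbf l^*-\mathbf l$, we see that $\mathbf u$ lies in at most $\binom{D-p+d-1}{d-1}$ boxes of level $p$.

**Arbitrary inducing sets.** The inputs of depth at least $t$ have volume at most $m\binom{t+d-1}{d-1}2^{d-t}$. So some $\mathbf x\in[0,1]^d$ has depth
$$D\le\log_2m+O(\log\log(4m)).$$
Suppose that $\mathcal E\le\epsilon$. By Claim 7, there is an integer $p=\nu^{-1}\log_2(1/\epsilon)-O(1)$ such that every box of level at most $p$ around $\mathbf x$ meets its stencil. Hence $D\ge p$, and
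$$s\ge\binom{p+d-1}{d-1}\Big/\binom{D-p+d-1}{d-1}\ge\Big(\frac p{D-p+d}\Big)^{d-1}. \tag{11}$$
Letting $\epsilon\to0$ gives $\nu\alpha(s)\ge1+s^{-1/(d-1)}$ for every $s$. This is the lower bound in (b). In the second setting of (c), we have $p\ge\ell-O(\log\ell)$ and $D-p=O(\log\ell)$. So (11) gives $s=\Omega((\ell/\log\ell)^{d-1})$.

For (a), put $j=\lceil\ln s\rceil$ and $t=\lfloor p/j\rfloor$. Consider only the shapes $t\mathbf l$ with $\|\mathbf l\|_1=j$. There are at least $d^j/j!$ of them, and each of these boxes meets the stencil. A given point lies only in those with $\mathbf l\le\lfloor\mathbf l^*/t\rfloor$. Such an $\mathbf l$ is a sub-multiset of size $j$ of a multiset of size at most $D/t$, so there are at most $(D/t)^j/j!$ of them. Therefore $D/t\ge ds^{-1/j}\ge d/e$, and
$$\nu\alpha(s)\ge\frac d{e\lceil\ln s\rceil}.$$
Together with $\nu\alpha(s)\ge1$, this proves the lower bound in (a).

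**The sparse grid.** Let $U=\mathcal G_{\ell,d}$ and $\mathbf x=(1/3,\dots,1/3)$. Every point of $\Omega_l$ is farther than $2^{-l-3}$ from $1/3$, so $D\le\ell+2d$.

Suppose that $\mathcal E\le C_02^{-\nu\ell}\ell^{(d-1)/2}$. Take $p=\ell-t$, where $t$ is a large constant depending on $C_0$, $k$ and $d$. For $\ell\ge2t$, Claim 7 shows that at least half of the boxes of level $p$ meet the stencil. Thus
$$s\binom{t+3d-1}{d-1}\ge\frac12\binom{p+d-1}{d-1},$$
and $s=\Omega(\ell^{d-1})$.

### D.2 Upper bounds

Fix an integer $b\ge2$. In one dimension, let $I_l$ be Lagrange interpolation at the $r$ points of $b^{-l-1}\mathbb Z\cap(0,1)$ nearest to $x$, or at all of them if there are fewer. Put $I_{-1}=0$. Consider Smolyak's rule
$$\sum_{\|\mathbf l\|_1\le p}\ \bigotimes_{j=1}^d(I_{l_j}-I_{l_j-1}). \tag{12}$$

> **Claim 8.** Uniformly in $b$ and $p\ge1$, the rule (12) has size $O(p^{d-1}b^{p+d})$, error $O(p^{(d-1)/2}b^{-\nu(p+1)})$, and density at most $d\,r^d\binom{p+d-1}{d-1}$.

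*Proof.* By the combination formula [19, Lemma 1], the rule (12) is a linear combination of the products $\bigotimes_jI_{l_j}$ with $p-d<\|\mathbf l\|_1\le p$. This gives the size and the density.

Let $\psi_l(\omega)$ be the value at $x$ of $I_l-I_{l-1}$ applied to $t\mapsto e^{\mathrm i\omega t}$, and put $y=1+|\omega|$. The Lagrange weights are bounded in terms of $r$. With Taylor's theorem, this gives $|\psi_l|\le C\min\{1,(b^{-l}y)^r\}$. When $b^l\le r$, the bound on the weights alone suffices.

Fix $0<\sigma<\min\{\nu,r-\nu\}$. For $l\le l'$,
$$\int|\psi_l\psi_{l'}|\,\mu_1\le C\int_0^\infty\min\{1,(b^{-l}y)^r\}\,(b^{-l'}y)^{\nu+\sigma}\,y^{-2\nu-1}\,dy\le Cb^{-\nu(l+l')-\sigma(l'-l)}.$$
The function inside the absolute value in (2) is $\sum_{\|\mathbf l\|_1>p}\prod_j\psi_{l_j}(\omega_j)$, where the $j$th factor is evaluated at $x_j$. Expanding the square gives
$$\mathcal E^2\le C\sum_{\|\mathbf l\|_1,\|\mathbf l'\|_1>p}b^{-\nu(\|\mathbf l\|_1+\|\mathbf l'\|_1)}\,2^{-\sigma\|\mathbf l-\mathbf l'\|_1}\le C\sum_{\|\mathbf l\|_1>p}b^{-2\nu\|\mathbf l\|_1}\le Cp^{d-1}b^{-2\nu(p+1)}.$$
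The middle step uses $2uv\le u^2+v^2$. $\square$

**Part (c).** Taking $b=2$ and $p=\ell$ gives a rule on $\mathcal G_{\ell,d}$ with the stated error and density $O(\ell^{d-1})$. Taking $b=\ell$ and $p=\lfloor\ell/\log_2\ell\rfloor$ gives the second upper bound.

**Part (b).** Let $t=\lfloor s^{1/(d-1)}/(11r^2)\rfloor\ge1$ and $p=t(d-1)$. The density is at most
$$d\,r^d\big(e(t+1)\big)^{d-1}\le(11r^2t)^{d-1}\le s .$$
Letting $b\to\infty$ gives
$$\nu\alpha(s)\le\frac{p+d}{p+1}\le1+\frac1t\le1+22r^2s^{-1/(d-1)}.$$

**Part (a).** Let $\nu'=\min\{\nu,1/2\}$. Since $\int\min\{1,|h\omega|^2\}\,\mu_1\le Ch^{2\nu'}$, rounding any set of coordinates to a mesh of spacing $h$ has error $O(h^{\nu'})$. In particular $\alpha(s)\le d/\nu'$, which covers $s<4$.

For $s\ge4$, divide the coordinates into $G=\min\{d,\lfloor\log_4s\rfloor\}$ groups of size at most $\lceil d/G\rceil$. Use (12) with one tensor factor per group and with $p=G$, where $I_l$ now rounds a whole group to the mesh of spacing $b^{-l-1}$. Each product $\bigotimes_jI_{l_j}$ reads one point, so the density is at most $\binom{2G}{G}\le s$. The size is $O(b^{2G\lceil d/G\rceil})$.

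Each difference $I_l-I_{l-1}$ contributes a factor of $L^2$ norm $O(b^{-\nu'l})$, and these norms multiply because $\mu$ is a product. By the triangle inequality, the error is $O(b^{-\nu'G})$. Letting $b\to\infty$ gives
$$\alpha(s)\le\frac{2\lceil d/G\rceil}{\nu'}=O\Big(1+\frac d{\log s}\Big),$$
with a constant depending only on $\nu$. This completes the proof of Theorem 3. $\square$
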